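# Muon-LoCA: Local Clipping and Averaging with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonalizing each tensor-parallel shard separately saves communication but weakens Muon's convergence guarantee. The theorem for Muon-LoGo (Shen and Li, 2026) treats one matrix and assumes a bound on the momentum error. It charges each local step the block smoothness constant $L_{\mathrm B}$ in place of the operator-norm constant $L_{\mathrm{op}}$. We extend this theorem to stochastic gradients and independent decisions across matrices, and we improve the leading constant to the geometric mean $\sqrt{L_{\mathrm{op}}L_{\mathrm B}}$. The improvement uses two-sided smoothness and is attained by **Muon-LoCA** (LOcal Clipping and Averaging), even with no optimizer communication. A matching lower bound covers randomized protocols with bounded queries, sublinear monitoring messages, and a polylogarithmic factor fewer gathers than large-batch Full Muon. We also prove that one-sided smoothness does not permit the improvement.

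## 1 Introduction

Muon moves each parameter matrix along the polar factor of its momentum (Jordan et al., 2024). When the matrix is split across $K$ ranks, computing this factor requires a gather. MuonBP gathers periodically and otherwise works on each shard alone (Khaled et al., 2025). Muon-LoGo decides adaptively when to gather (Shen and Li, 2026).

Both analyses lead to the harmonic mean
$$L_{\mathrm{eff}}(r)=\big(r/L_{\mathrm{op}}+(1-r)/L_{\mathrm B}\big)^{-1},$$
where $r$ is the fraction of full updates. When gathers are scarce, the resulting sample bounds exceed that of Full Muon by the factor $\kappa=L_{\mathrm B}/L_{\mathrm{op}}$. These analyses do not determine whether this loss is necessary.

We show that the optimal factor is $\sqrt\kappa$. In Table 1, $\epsilon$ is the target nuclear norm of the gradient, $\Delta$ is the initial gap, and $\Sigma$ is the noise level. We write $N_*=L_{\mathrm{op}}\Delta/\epsilon^2$, and $c,C$ denote positive absolute constants.

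| Gather budget $N$ | Earlier upper bound | Optimal order |
|---|---|---|
| $N+1\le cN_*/\log^6(2\kappa)$ | $L_{\mathrm B}\Delta\Sigma^2/\epsilon^4$ | $\sqrt{L_{\mathrm{op}}L_{\mathrm B}}\,\Delta\Sigma^2/\epsilon^4$, attained with $N=0$ |
| $N\ge CN_*$ | $L_{\mathrm{op}}\Delta\Sigma^2/\epsilon^4$ | $L_{\mathrm{op}}\Delta\Sigma^2/\epsilon^4$ |

*Table 1: Number of stochastic gradients, for small $\epsilon$ and large square matrices.*

We make three contributions.

- We prove a convergence theorem for any number of matrices and any adaptive matrix-level decisions. It contains the bound of Shen and Li and covers the product-space case that they leave open.
- We show that averaging reduces the leading constant from $L_{\mathrm B}$ to $\sqrt{L_{\mathrm{op}}L_{\mathrm B}}$. The main tool is an averaging inequality that uses both geometries at once.
- We prove a matching lower bound for every $\kappa\in[1,K]$. It makes no span or zero-respecting assumption.

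## 2 Related Work

**Mixed-geometry optimizers.** Khaled et al. (2025) and Shen and Li (2026) are the closest works. LionMuon alternates spectral and sign steps (Bolatov et al., 2026). Riabinin et al. (2025) and Peng et al. (2026) analyze several matrices, each with a fixed geometry. We know of no earlier geometric-mean bound in this line.

**Online-to-nonconvex conversion.** Cutkosky et al. (2023) choose update directions by online learning and output window averages. Jiang et al. (2026) develop this approach for the operator norm, and Musec clips the singular values of the momentum state (Liu et al., 2026). Our update and regret calculation follow these ideas. The new step is the two-norm bound on the gradient at the average, which needs no Lipschitz Hessian.

**Lower bounds.** Hübler et al. (2026) and Zhang and Lin (2026) prove Muon's optimality without communication limits, so the second row of Table 1 is essentially known. Chen et al. (2016) study convex problems with partitioned coordinates. We use the zero-chain method of Carmon et al. (2020) and the Bernoulli masking of Arjevani et al. (2023). We add a chain with polylogarithmic gradient norm and an embedding that hides the smooth directions from each rank.

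## 3 Background and Motivation

The parameter is $X=(X^1,\dots,X^J)$ with $X^i\in\mathbb R^{m_i\times n_i}$. The columns of $X^i$ are split into shards $X^i_1,\dots,X^i_K$. Define
$$\|X\|_{\mathrm{op}}=\max_i\|X^i\|_{\mathrm{op}},\qquad \|X\|_{\mathrm B}=\max_{i,b}\|X^i_b\|_{\mathrm{op}},\qquad \|Y\|_*=\sum_i\|Y^i\|_* .$$
Then $\|X\|_{\mathrm B}\le\|X\|_{\mathrm{op}}\le\sqrt K\|X\|_{\mathrm B}$. We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm.

**Smoothness.** A differentiable $f$ is $L$-smooth in a norm if, for all $X,Y$,
$$|f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle|\le\tfrac L2\|Y-X\|^2.\tag{1}$$
The Lipschitz-gradient assumption of MuonBP implies (1). Shen and Li use the one-sided version, without the absolute value. We assume (1) with constants $L_{\mathrm{op}}$ and $L_{\mathrm B}$ in the two norms. By the norm comparison, we may take $1\le\kappa\le K$. We also assume $f(X_0)-\inf f\le\Delta$.

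**Noise.** A stochastic gradient is $G_t=\nabla f(X_t)+\xi_t$. Given the past, $\xi_t$ has mean zero and $\mathbb E\|\xi_t^i\|_2^2\le\sigma_i^2$. Put
$$d_i=\min\{m_i,n_i\},\qquad \Sigma=\sum_i\sqrt{d_i}\,\sigma_i.$$

**The source of the loss.** Suppressing noise takes about $\Sigma^2/\epsilon^2$ samples. Momentum analyses keep the gradient nearly constant during that time, which allows a block-norm displacement of $\epsilon/L_{\mathrm B}$. We only need the average gradient to approximate the gradient at the average point. This allows a displacement of $\epsilon/\sqrt{L_{\mathrm{op}}L_{\mathrm B}}$.

## 4 Method

Let $\operatorname{Clip}$ replace each singular value $x$ by $\min\{x,1\}$. Divide $T=SW$ steps into consecutive windows $I_1,\dots,I_S$ of length $W$, and set $\lambda_i=\sigma_i\sqrt{W/d_i}$.

**Algorithm 1 (Muon-LoCA).** For each window $s$ and each $t\in I_s$:

1. Set $\widetilde U_t=0$ at the first step of the window, and $\widetilde U_t=U_{t-1}$ otherwise.
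2. Draw $G_t$. Select a full or a local update for each matrix by any rule, which may depend on $G_t$.
3. Compute $U_t^i=\operatorname{Clip}(\widetilde U_t^i+G_t^i/\lambda_i)$. A full update clips the gathered matrix, and a local update clips each shard. If $\lambda_i=0$, use the polar factor of $G_t^i$ or of its shards.
4. Set $X_{t+1}=X_t-\eta_sU_t$.

Let $\bar X_s=W^{-1}\sum_{t\in I_s}X_t$. The output $\widehat X$ is $\bar X_s$ for a uniformly random $s$. Local updates and averaging require no communication.

## 5 Theoretical Analysis

All proofs are in Appendix B.

### 5.1 Geometric control

Define the residual $Y_t^i=G_t^i-\lambda_i(U_t^i-\widetilde U_t^i)$.

**Lemma 1 (Norm control and alignment).** Algorithm 1 satisfies $\|U_t\|_{\mathrm B}\le1$ and $\langle Y_t,U_t\rangle\ge\|Y_t\|_*$. A full update also has $\|U_t^i\|_{\mathrm{op}}\le1$.

**Lemma 2 (Two-norm averaging).** Let $f$ be $L_{\mathrm{op}}$-smooth in $\|\cdot\|_{\mathrm{op}}$ and $L$-smooth in another norm $\|\cdot\|$. Let $X_1,\dots,X_W$ have mean $\bar X$, and put $v=W^{-1}\sum_t\|X_t-\bar X\|^2$. Then
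$$\Big\|\frac1W\sum_t\nabla f(X_t)-\nabla f(\bar X)\Big\|_*\le\sqrt{2L_{\mathrm{op}}L\,v}.$$

### 5.2 Convergence

The theorem also allows inexact directions and biased gradients. For each window, take $\delta_s\in[0,1)$ and a norm with $\|\cdot\|_{\mathrm B}\le\|\cdot\|_s\le\|\cdot\|_{\mathrm{op}}$ in which $f$ is $L_s$-smooth. For $t\in I_s$, suppose that
$$\|U_t\|_s\le1+\delta_s,\qquad \langle Y_t,U_t\rangle\ge(1-\delta_s)\|Y_t\|_*,\qquad \|G_t-\nabla f(X_t)-\xi_t\|_{s,*}\le\nu_s.\tag{2}$$
Here $\|\cdot\|_{s,*}$ is the dual norm. All these quantities may depend on the trajectory.

**Theorem 1 (Product-space mixed-geometry convergence).** For any adapted directions satisfying (2) and any positive stepsizes, almost surely,
$$\begin{aligned}\sum_s\eta_s(1-\delta_s)\|\nabla f(\bar X_s)\|_*\le{}&\frac\Delta W+\sum_s\eta_s(2\nu_s+\Xi_s)\\&+\sum_s\eta_s^2\Big[\frac{L_s}2(1+\delta_s)^2+(W-1)\sqrt{L_{\mathrm{op}}L_s}\Big].\end{aligned}\tag{3}$$
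Given the history before window $s$, the random variable $\Xi_s$ has mean at most $2\Sigma/\sqrt W$. It vanishes if $\Sigma=0$. For $W=1$, one-sided smoothness suffices.

To recover Theorem 1 of Shen and Li, take $J=W=1$ and $\Sigma=0$, and let $G_t$ be their momentum. Their error conditions imply (2). Inequality (3) is then exactly their weighted bound, from which their other conclusions follow. Taking $J>1$ extends it to simultaneous matrix-level decisions. Taking $W>1$ gives the improved rate.

**Corollary 1 (Geometric-mean sample complexity).** Let $L=L_{\mathrm B}$, and run Algorithm 1 with
$$W=1+\Big\lfloor\frac{16\Sigma^2}{\epsilon^2}\Big\rfloor,\qquad \eta_s=\frac{\epsilon}{2L+64\sqrt{L_{\mathrm{op}}L}\,\Sigma^2/\epsilon^2}.$$
For every selection rule, including the rule that never gathers, $\mathbb E\|\nabla f(\widehat X)\|_*\le\epsilon$ whenever
$$T=SW\ge\frac{8L\Delta}{\epsilon^2}+\frac{256\sqrt{L_{\mathrm{op}}L}\,\Delta\Sigma^2}{\epsilon^4}.$$
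Suppose, in addition, that the rule gathers each matrix whose local update would have operator norm above $\tau\ge1$. Then the statement holds with $L=\min\{L_{\mathrm B},\tau^2L_{\mathrm{op}}\}$.

### 5.3 Communication lower bound

Consider one $n\times n$ matrix with $K$ equal shards, and let $X_0=0$. A *protocol* has an arbitrary shared random seed and runs for $T$ rounds of the following form.

1. Each rank chooses its shard of a query. It may use the seed, all public messages, and its own shards of earlier answers.
2. The oracle returns a stochastic gradient. Each rank sees its shard.
3. A monitor that knows $f$ and the entire history broadcasts $\beta$ bits. It may also order a *gather*, which publishes all answers so far exactly.

At most $N$ gathers are allowed. The output $\widehat X$ is chosen like one more query. All queries and the output satisfy $\|X\|_2\le R$. Local computation is unlimited.

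**Theorem 2 (Optimality of the geometric mean).** Let $K\ge2$, $\kappa\in[1,K]$, $\Sigma\ge C\epsilon$ and $N_*\ge C$. There are $\omega>0$ and $n_0$, depending only on $K,L_{\mathrm{op}},L_{\mathrm B},\Delta,\Sigma,\epsilon$, with the following property. Let $n\ge n_0$ be divisible by $K$, and let
$$(\beta+1)R^2\le\omega n^3.\tag{4}$$
Suppose a protocol achieves $\mathbb E\|\nabla f(\widehat X)\|_*\le\epsilon$ on all instances of Section 3. Then $T\ge cL_{\mathrm{op}}\Delta\Sigma^2/\epsilon^4$. If also $N+1\le cN_*/\log^6(2\kappa)$, then
$$T\ge c\,\frac{\sqrt{L_{\mathrm{op}}L_{\mathrm B}}\,\Delta\Sigma^2}{\epsilon^4}.$$

For fixed problem parameters, methods whose steps are bounded in the block norm have $R^2=O(n)$. This includes Algorithm 1. Condition (4) then admits any $o(n^2)$ bits per round, which covers finite-precision scalar statistics, loss values, and sketches of rank $o(n)$.

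## 6 Analysis

### 6.1 When Do Gathers Help?

Assume $\Sigma^2\ge C\sqrt\kappa\,\epsilon^2$ and $N_*\ge C$. The second term in Corollary 1 then dominates, so Theorem 2 gives the first row of Table 1.

For the second row, average $\lceil16\Sigma^2/\epsilon^2\rceil$ samples per step, which reduces the noise level to at most $\epsilon/4$. Use only full updates, with $W=1$ and $\eta_s=\epsilon/(2L_{\mathrm{op}})$. By (3), $\lceil8N_*\rceil$ steps suffice. This is the usual large-batch argument.

Thus gathers improve the worst-case sample complexity by at most a constant factor until their number is within $O(\log^6(2\kappa))$ of $N_*$. At order $N_*$, they save a factor $\sqrt\kappa$.

### 6.2 Why Two-Sided Smoothness Is Needed

Lemma 2 uses both sides of (1). No other method can avoid this.

**Proposition 1 (One-sided smoothness).** In the setting of Theorem 2, let $N=0$ and $N_*\ge C\log^6(2\kappa)$. A protocol that succeeds for all objectives satisfying only the one-sided version of (1) needs $T\ge cL_{\mathrm B}\Delta\Sigma^2/\epsilon^4$.

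## 7 Conclusion

Adaptive geometry switching converges on product spaces with stochastic gradients. With scarce communication, the optimal leading constant is the geometric mean of the full and block smoothness constants. Local clipping and averaging attain it.

## 8 Limitations

The improved rate concerns window averages of a clipped update, and we do not claim it for unmodified Muon-LoGo. Its tuning uses the problem constants. The lower bounds require large matrices and condition (4). They do not match the noise-free term $L_{\mathrm B}\Delta/\epsilon^2$, and they leave a logarithmic gap in the gather threshold. We do not analyze weight decay or report experiments.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. 2023. Lower bounds for non-convex stochastic optimization. *Math. Program.*
- C. Bennett. 1989. Time/space trade-offs for reversible computation. *SIAM J. Comput.*
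- A. Bolatov et al. 2026. LionMuon. arXiv:2605.19811.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. 2020. Lower bounds for finding stationary points I. *Math. Program.*
- Z. Chen, L. Luo, Z. Zhang. 2016. Communication lower bounds for distributed convex optimization: Partition data on features. arXiv:1612.00599.
- A. Cutkosky, H. Mehta, F. Orabona. 2023. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML.*
- K. Davidson, S. Szarek. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces.*
- F. Hübler, T. Pethick, S. Sra. 2026. Free heavy-tailed lunch for Muon. arXiv:2606.14560.
- R. Jiang, Z. Mhammedi, M. Mohri, A. Mokhtari. 2026. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232.
- K. Jordan et al. 2024. Muon: An optimizer for hidden layers in neural networks.
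- A. Khaled, K. Ozkara, T. Yu, M. Hong, Y. Park. 2025. MuonBP. arXiv:2510.16981.
- Z. Liu, M. Wang, L. Luo. 2026. Musec. arXiv:2609.11655.
- H. Peng, H. Wang, Y. Yu. 2026. Convergence of practical Muon with finite Newton–Schulz iterations and Nesterov momentum. arXiv:2609.39595.
- A. Riabinin et al. 2025. Gluon. arXiv:2505.13416.
- J. Shen, X. Li. 2026. Muon-LoGo: Local orthogonalization with on-demand global corrections. arXiv:2611.39929.
- J. Zhang, T. Lin. 2026. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.

## A Auxiliary Theoretical Results

The standard zero-chain of length $q$ has gradients of norm up to order $\sqrt q$. We need much smaller gradients in order to compose chains. Our construction stores progress in checkpoints, in the spirit of Bennett (1989).

**Lemma 3 (A chain with small gradients).** There are numbers $4\cdot2^k\le D_k\le7\cdot2^k$ with the following property. For $k\ge2$, $q=2^k$ and $D=D_k$, some $F:\mathbb R^q\to[-D,\infty)$ with $F(0)\le0$ satisfies:

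- (a) $\|\nabla F\|_2\le C(k+1)^3$, and $\nabla F$ is $C$-Lipschitz.
- (b) $\|\nabla F(y)\|_2\ge1$ whenever $F(y)\ge-D+2k+3$.
- (c) Suppose $y$ is supported on the first $j<q/4$ coordinates. Then $F(y)\ge-D/4$, the gradient is supported on the first $j+1$ coordinates, and $|\partial_{j+1}F(y)|\le1$.

Next fix $\gamma\in[K^{-1/2},1]$. Consider a function $\Phi(y,e)$ of $M$ *stages* $(y_\ell,e_\ell)\in\mathbb R^q\times\mathbb R^q$. A point is *$(\ell,j)$-restricted* if $e_\ell=0$, $y_\ell$ is supported on its first $j$ coordinates, and all later stages are zero. Earlier stages are arbitrary.

Call $\Phi$ *admissible* if its gradient is bounded and Lipschitz, and the following hold at every $(\ell,j)$-restricted point with $\ell\le M$ and $0\le j<q/4$:

- (A1) $\|\nabla_e\Phi\|_2\ge1$.
- (A2) The gradient vanishes in all later stages, and $\nabla_{y_\ell}\Phi=\gamma\nabla_{e_\ell}\Phi$.
- (A3) $\nabla_{e_\ell}\Phi$ is supported on the first $j+1$ coordinates, and coordinate $j+1$ has absolute value at most $2$.

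**Lemma 4 (Hiding directions from the ranks).** Let $\Phi$ be admissible and $p\in(0,1]$. There are $\omega>0$ and $n_0$, depending only on $\Phi,\gamma,p,K$, such that the following holds for $n\ge n_0$ divisible by $K$. Consider a protocol satisfying (4) and
$$T\le \frac{m_*}{20p},\qquad m_*=\max\{M,(M-N)q/4\}.$$
Then there are a linear map $X\mapsto(y,e)$ with
$$\|(y,e)\|_2^2\le41\min\{\|X\|_{\mathrm{op}}^2,\ \gamma^{-2}\|X\|_{\mathrm B}^2\}\tag{5}$$
and an unbiased oracle for $f_0(X)=\Phi(y,e)$ with $\Sigma^2\le260/p$, for which $\mathbb E\|\nabla f_0(\widehat X)\|_*\ge1/30$.

## B Proofs

### B.1 Proof of Lemma 1

The norm bounds hold because a shard has no larger operator norm than its matrix. The singular value decomposition gives
$$\langle A-\operatorname{Clip}A,\operatorname{Clip}A\rangle=\|A-\operatorname{Clip}A\|_*,\qquad \langle A,\operatorname{Polar}A\rangle=\|A\|_*.$$
Hence $\langle Y_t^i,U_t^i\rangle$ equals $\|Y_t^i\|_*$ for a full update. For a local update it equals $\sum_b\|Y^i_{t,b}\|_*\ge\|Y_t^i\|_*$. Sum over $i$. ∎

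### B.2 Proof of Lemma 2

We use a central difference, as in the classical proof of Landau's derivative inequality. Fix $\|V\|_{\mathrm{op}}\le1$ and $x>0$, and define
$$\mathcal D(X)=\frac{f(X+xV)-f(X-xV)}{2x}.$$
Operator-norm smoothness gives $|\mathcal D(X)-\langle\nabla f(X),V\rangle|\le L_{\mathrm{op}}x/2$ for every $X$.

Now expand $f$ around $\bar X\pm xV$ in the other norm. The linear terms average to zero, so
$$\Big|\frac1W\sum_tf(X_t\pm xV)-f(\bar X\pm xV)\Big|\le\frac{Lv}2.$$
Thus the average of $\mathcal D(X_t)$ is within $Lv/(2x)$ of $\mathcal D(\bar X)$. It follows that
$$\Big\langle\frac1W\sum_t\nabla f(X_t)-\nabla f(\bar X),V\Big\rangle\le L_{\mathrm{op}}x+\frac{Lv}{2x}.$$
Take the infimum over $x$ and the supremum over $V$. ∎

### B.3 Proof of Theorem 1

Fix a window $s$. Write $g_t=\nabla f(X_t)$, and let $\bar g$ be its window average. Put $V^i=(1-\delta_s)\operatorname{Polar}(\bar g^i)$. Then $\|V\|_{\mathrm{op}}\le1-\delta_s$ and $\|V^i\|_2^2\le d_i$.

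By (2), $\langle Y_t,V-U_t\rangle\le0$. Substituting the definition of $Y_t$ gives
$$\langle G_t,V-U_t\rangle\le\sum_i\frac{\lambda_i}2\Big(\|V^i-\widetilde U_t^i\|_2^2-\|V^i-U_t^i\|_2^2-\|U_t^i-\widetilde U_t^i\|_2^2\Big).\tag{6}$$
Since $\|V-U_t\|_s\le2$, we also have
$$\langle g_t,V-U_t\rangle\le\langle G_t,V-U_t\rangle+2\nu_s-\langle\xi_t,V\rangle+\langle\xi_t,\widetilde U_t\rangle+\langle\xi_t,U_t-\widetilde U_t\rangle.$$
If $\sigma_i=0$, then $\xi_t^i=0$. Otherwise Young's inequality gives
$$\langle\xi_t^i,U_t^i-\widetilde U_t^i\rangle\le\frac{\|\xi_t^i\|_2^2}{2\lambda_i}+\frac{\lambda_i}2\|U_t^i-\widetilde U_t^i\|_2^2.$$
The last term cancels the last term of (6). The other terms of (6) telescope over the window, starting from $\widetilde U_t=0$. Therefore
$$(1-\delta_s)\|\bar g\|_*\le\frac1W\sum_{t\in I_s}\langle g_t,U_t\rangle+2\nu_s+\Xi_s,\tag{7}$$
where
$$W\Xi_s=\sum_{i:\sigma_i>0}\Big[\frac{\lambda_id_i}2+\sum_{t\in I_s}\frac{\|\xi_t^i\|_2^2}{2\lambda_i}+\sqrt{d_i}\,\Big\|\sum_{t\in I_s}\xi_t^i\Big\|_2\Big]+\sum_{t\in I_s}\langle\xi_t,\widetilde U_t\rangle.$$
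The final sum has conditional mean zero, because $\widetilde U_t$ is bounded and is determined before $\xi_t$ is drawn. Martingale increments are orthogonal, so each bracket has conditional mean at most $(\frac12+\frac12+1)\sigma_i\sqrt{d_iW}$. This proves the claims about $\Xi_s$.

The upper bound in (1) gives
$$\eta_s\langle g_t,U_t\rangle\le f(X_t)-f(X_{t+1})+\tfrac12L_s\eta_s^2(1+\delta_s)^2.$$
Moreover, $\|X_t-\bar X_s\|_s\le\eta_s(1+\delta_s)(W-1)/2$. Lemma 2 then yields
$$(1-\delta_s)\|\bar g-\nabla f(\bar X_s)\|_*\le\eta_s(W-1)\sqrt{L_{\mathrm{op}}L_s}.$$
For $W=1$ the left side is zero, and Lemma 2 is not needed. Multiply (7) by $\eta_s$, insert these two bounds, and sum over $s$. The function values telescope to at most $\Delta/W$. ∎

### B.4 Proof of Corollary 1

By Lemma 1, condition (2) holds in the block norm with $\delta_s=\nu_s=0$. For the threshold rule, it holds in the norm $\max\{\|\cdot\|_{\mathrm B},\|\cdot\|_{\mathrm{op}}/\tau\}$. In that norm, $f$ is $\min\{L_{\mathrm B},\tau^2L_{\mathrm{op}}\}$-smooth.

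Take expectations in (3) with constant stepsize $\eta$, and divide by $S\eta$:
$$\mathbb E\|\nabla f(\widehat X)\|_*\le\frac\Delta{\eta T}+\frac{2\Sigma}{\sqrt W}+\eta\Big(\frac L2+(W-1)\sqrt{L_{\mathrm{op}}L}\Big).$$
The three terms are at most $\epsilon/4$, $\epsilon/2$ and $\epsilon/4$. ∎

### B.5 Proof of Lemma 3

**Building blocks.** Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $u\le v$, define
$$\rho_{u,v}(w)=\int_{-\infty}^w\phi(x-u+1)\,\phi(v+1-x)\,dx.$$
This function vanishes for $w\le u-1$, is at most $v-u+2$, and is at least $v-u$ for $w\ge v$. Its derivative lies in $[0,1]$ and equals $1$ on $[u,v]$. Also $|\rho_{u,v}''|\le C_\rho$ for an absolute constant $C_\rho$.

Let $y_-$ be the negative part of $y$. Put $P(y)=\|y_-\|_2^2/2$ if $\|y_-\|_2\le1$, and $P(y)=\|y_-\|_2-1/2$ otherwise. Then $\nabla P(y)$ is the projection of $y$ onto $\{x\le0:\|x\|_2\le1\}$. In particular, $\nabla P$ is $1$-Lipschitz.

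**Recursion.** Set $F_0=-\rho_{-1,1}$, $D_0=4$, $r_k=2^k/(k+1)^2$ and $\theta_k(w)=\phi((w-1)/r_k)$. For $y,y'\in\mathbb R^{2^k}$, let $w$ be the last coordinate of $y$, and define
$$\begin{aligned}F_{k+1}(y,y')&=(1-\theta_k(w))F_k(y)+\theta_k(w)\big(F_k(y')-D_k\big)-\rho_{1,1+r_k}(w),\\ D_{k+1}&=2D_k+r_k+2.\end{aligned}$$
Since $\sum_k(r_k+2)/2^{k+1}<3$, we have $4\le D_k/2^k\le7$. Induction gives $-D_k\le F_k\le0$. Hence
$$F_k(y')-D_k-F_k(y)\in[-2D_k,0].$$
A second induction now shows that all partial derivatives of $F_k$ are nonpositive. We take $F=F_k+P$.

**Property (a).** One recursion step increases the gradient bound by at most $CD_k/r_k+1\le C(k+1)^2$. Thus $\|\nabla F_k\|_2\le C(k+1)^3$.

For the Hessian, we maintain a bound of the form
$$|\nabla^2F_k[u,u]|\le b_k\|u\|_2^2+C_\rho\sum_{j<2^k}u_j^2,\qquad b_0=C_\rho.$$
The Hessian of $F_{k+1}$ contains a convex combination of the Hessians of the two halves. The new function $\rho_{1,1+r_k}$ contributes only in coordinate $w$, which the sums for both halves omit. The remaining terms contain $\theta_k'$ or $\theta_k''$, and they allow
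$$b_{k+1}-b_k\le C\big((k+1)^3/r_k+D_k/r_k^2\big)\le C(k+1)^5\,2^{-k}.$$
These increments are summable. Adding $P$ preserves both bounds.

**Property (b).** Suppose all coordinates are at least $-1$ and all partial derivatives of $F_k$ exceed $-1$. We claim that the last coordinate exceeds $1$ and $F_k\le-D_k+2k+2$. This holds for $k=0$. For $F_{k+1}$, there are three cases.

- If $w\le1$, then $\theta_k=\theta_k'=0$. By induction, $F_k(y)$ has a partial derivative at most $-1$. So does $F_{k+1}$, which excludes this case.
- If $1\le w\le1+r_k$, then $\partial_wF_{k+1}\le-1$, which excludes this case.
- If $w>1+r_k$, then $\theta_k=1$ and the induction hypothesis applies to $y'$. Its last coordinate exceeds $1$, and $F_{k+1}\le-2D_k+2k+2-r_k=-D_{k+1}+2k+4$.

Now suppose $\|\nabla F(y)\|_2<1$. Both $\nabla F_k$ and $\nabla P$ are coordinatewise nonpositive, so each has norm below $1$. Hence $\|y_-\|_2<1$ and $P(y)<1/2$. The claim gives $F(y)<-D+2k+3$.

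**Property (c).** At $w=0$, the functions $\theta_k$ and $\rho_{1,1+r_k}$ vanish together with their derivatives. Induction therefore gives $|\partial_iF_k|\le1$ when $y_i=0$, and $\partial_iF_k=0$ when $y_{i-1}=y_i=0$. Also $\partial_iP=0$ when $y_i=0$.

Finally, coordinates $q/2$ and $q/4$ of $y$ are zero. Hence $F(y)\ge F_{k-2}(y_1,\dots,y_{q/4})\ge-D_{k-2}\ge-D/4$. ∎

### B.6 Proof of Lemma 4

**Step 1: embedding.** Let $Q=Mq$, and index the $Q$ stage coordinates by $i$. Draw independent standard Gaussian matrices $E_i\in\mathbb R^{n\times n}$ and $v_i\in\mathbb R^{n\times n/K}$. Put
$$V_i=[v_i,\dots,v_i],\qquad A_i=n^{-3/2}(E_i+V_i),\qquad Z_i=n^{-3/2}(E_i-V_i).$$
Within any single shard, $A_i$ and $Z_i$ are independent, with independent $\mathcal N(0,2n^{-3})$ entries. Define
$$e_i=\langle Z_i,X\rangle,\qquad y_i=\langle A_i-Z_i,X\rangle/\gamma.$$

Write $E(g)=\sum_ig_iE_i$, and similarly for $V,A,Z$. Let $\Pi$ be the orthogonal projection of rank $n/K$ such that $X\Pi$ replaces every shard by the shard average. Then $V_i\Pi=V_i$. For large $n$, with probability at least $19/20$, all $g\in\mathbb R^Q$ satisfy
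$$\|E(g)\|_{\mathrm{op}}\le3\sqrt n\|g\|_2,\qquad\|V(g)\|_2\le2n\|g\|_2,\qquad\|E(g)(I-\Pi)\|_2\ge\tfrac n2\|g\|_2.\tag{8}$$
For the first bound, use $\Pr(\|E_1\|_{\mathrm{op}}>2\sqrt n+x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001). Apply it with $x=\sqrt n/2$ on a $1/6$-net of the unit sphere of $\mathbb R^Q$. The other bounds follow from the law of large numbers: the two Gram matrices, divided by $n^2$, converge to $I$ and $(1-1/K)I$.

Assume (8). We have $\|X\|_2\le\sqrt n\|X\|_{\mathrm B}$ and $\|X\Pi\|_2\le\sqrt{n/K}\|X\|_{\mathrm{op}}$. By duality,
$$\|e\|_2\le5\|X\|_{\mathrm B},\qquad\|y\|_2\le\frac{4\|X\Pi\|_2}{\gamma\sqrt n}\le4\min\{\|X\|_{\mathrm{op}},\gamma^{-1}\|X\|_{\mathrm B}\}.$$
This proves (5).

The gradient is $\nabla f_0=A(g)+Z(g')$, where $g=\nabla_y\Phi/\gamma$ and $g'=\nabla_e\Phi-g$. Hence $\nabla f_0\,(I-\Pi)=n^{-3/2}E(\nabla_e\Phi)(I-\Pi)$. The inequality $\|Y\|_*\ge\|Y\|_2^2/\|Y\|_{\mathrm{op}}$ and (8) give
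$$\|\nabla f_0\|_*\ge\|\nabla_e\Phi\|_2/12.\tag{9}$$

**Step 2: oracle.** Let $\mu=(2Q)^{-1/2}<1/2$. The oracle rounds each entry of $(g,g')$, independently and without bias, to a neighboring multiple of $\mu$. It then flips a coin with success probability $p$.

Suppose the rounded $g$ is nonzero and its last nonzero entry has absolute value at most $3$. The oracle divides that entry by $p$ on success and sets it to zero otherwise. It returns the resulting combination of the $A_i$ and $Z_i$.

This answer is unbiased. The coefficient error has second moment at most $2Q\mu^2+9/p\le10/p$. By (8),
$$n\|A(g)+Z(g')\|_2^2\le(3\|g+g'\|_2+2\|g-g'\|_2)^2\le26\|(g,g')\|_2^2$$
for all $g,g'$. Thus $\Sigma^2\le260/p$. Since $\nabla\Phi$ is bounded, the returned coefficients lie in a finite set that does not depend on $n$.

**Step 3: what the ranks know.** Fix the seed. A *transcript* lists the returned coefficients, monitor bits and gather decisions. We have $T\le T_0:=Q/p$. Hence there are at most $e^{C'(\beta+1)}$ transcripts of length at most $T$, with $C'$ independent of $n,\beta,R$.

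A transcript determines a state $(\ell,j)$, initially $(1,0)$. In this state, the matrices of earlier stages and $A_{\ell,1},\dots,A_{\ell,j}$ are *exposed*. All other $A_i,Z_i$ are *hidden*, and $A_{\ell,j+1}$ is the *frontier*. An answer is *legal* if every hidden matrix except possibly the frontier has coefficient zero. The state changes as follows.

- If the frontier has a nonzero coefficient, increase $j$ by one.
- If now $j=q/4$, or if $j\ge1$ and a gather is ordered, move to $(\ell+1,0)$.

Fix a transcript of legal answers that ends in state $(\ell,j)$ with $\ell\le M$. Every gathered answer involves only earlier stages. The transcript therefore determines the next query or output shard $X_b$ as a function of earlier stages and the $b$th shards of $A_{\ell,1},\dots,A_{\ell,j}$. Replace this function by zero wherever its norm exceeds $R$. This does not affect an actual run.

The $b$th shard $Y_b$ of any hidden matrix $Y$ is independent of this function's arguments. Thus, for $\tau_0>0$,
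$$\Pr\big(|\langle Y_b,X_b\rangle|>\tau_0/K\big)\le2\exp\Big(-\frac{\tau_0^2n^3}{4K^2R^2}\Big).$$
Take a union bound over transcripts, hidden matrices and shards, and choose $\omega$ in (4) small enough. With probability at least $19/20$, every such transcript then has $|\langle Y,X\rangle|\le\tau_0$ for all hidden $Y$. This event depends only on the Gaussian matrices and the seed.

**Step 4: progress.** Assume this event and (8). Consider a query or output after a legal transcript with $\ell\le M$. Setting its hidden inner products to zero produces an $(\ell,j)$-restricted point. By (A2) and (A3), all hidden coefficients vanish there except possibly the frontier coefficient, whose absolute value is at most $2$.

The gradient of $\Phi$ is Lipschitz. We can therefore choose $\tau_0$, independently of $n$, so that this replacement changes $(g,g')$ by at most $\mu/(40QT_0)$ in Euclidean norm. By (A1) and (9), the actual point satisfies
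$$\|\nabla f_0(X)\|_*\ge1/24.\tag{10}$$

Each hidden coefficient other than the frontier is rounded to a nonzero value with probability at most $1/(40QT_0)$. The probability that this ever happens is at most $1/20$.

If it does not happen, all answers are legal. A nonzero rounded frontier coefficient is then the last nonzero entry of the rounded $g$, and its absolute value is at most $3$. Hence $j$ increases only when the coin succeeds.

Completing a stage requires at least one success. It requires $q/4$ successes unless a gather ends it. Leaving stage $M$ therefore requires $m_*$ successes. By Markov's inequality, this many successes occur with probability at most $pT/m_*\le1/20$.

In total, with probability at least $4/5$, (8) holds and the output satisfies (10). Average over the seed, and fix Gaussian matrices satisfying (8) for which the conditional probability is at least $4/5$. The expected gradient norm is then at least $1/30$. ∎

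### B.7 Proof of Theorem 2

**One stage.** Let $\gamma=\kappa^{-1/2}$. Choose the least $k\ge2$ with
$$H:=\gamma D_k/2\ge(k+1)^6.$$
The value $k=2$ fails, so minimality gives $H\le4k^6$ and $2^k\le2k^6\sqrt\kappa$. Consequently,
$$H\le C\log^6(2\kappa),\qquad q=2^k\ge2H\sqrt\kappa/7.\tag{11}$$
With $F$ from Lemma 3, define
$$h(y,e)=F(y+e)-(1-\gamma)F(y).$$
Its gradient is $C$-Lipschitz, and $\|\nabla h\|_2^2\le CH$. At $e=0$,
$$h=\gamma F(y),\qquad\nabla_eh=\nabla F(y),\qquad\nabla_yh=\gamma\nabla F(y).\tag{12}$$
At any point with $h>-H$, we have $F(y+e)>-H-(1-\gamma)D=-D+H$. Since $H\ge2k+3$, Lemma 3(b) gives
$$h(y,e)>-H\quad\Longrightarrow\quad\|\nabla_eh(y,e)\|_2\ge1.\tag{13}$$

**Linking the stages.** Write $\rho=\rho_{-1,1}$, set $z_0=1$, and define
$$\Lambda(z)=\sum_{\ell=1}^M\big[P(z_\ell)-\phi(2z_{\ell-1}-1)\rho(z_\ell)\big],\qquad z_\ell=-\frac{h(y_\ell,e_\ell)}H,\qquad\Phi=H\Lambda(z).$$
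The partial derivatives are
$$\partial_\ell\Lambda=P'(z_\ell)-\phi(2z_{\ell-1}-1)\rho'(z_\ell)-2\phi'(2z_\ell-1)\rho(z_{\ell+1}),$$
with the last term omitted for $\ell=M$. All three terms are nonpositive, bounded and Lipschitz, and they involve only neighboring coordinates. Thus $\nabla\Lambda$ is $C$-Lipschitz.

The gradient of $\Phi$ in stage $\ell$ is $-\partial_\ell\Lambda\,\nabla h(y_\ell,e_\ell)$. Hence $\nabla\Phi$ is bounded, and its Lipschitz constant is at most $C(1+\sup\|\nabla h\|_2^2/H)\le C$. At the origin all $z_\ell$ lie in $[0,1/2]$, so $\Phi(0)-\inf\Phi\le4HM$.

**Admissibility.** Consider an $(\ell,j)$-restricted point with $j<q/4$. By (12) and Lemma 3(c), $z_\ell\le1/2$, and all later $z_{\ell'}$ lie in $[0,1/2]$. Therefore $|\partial_\ell\Lambda|\le2$, and all later partial derivatives vanish. Together with (12) and Lemma 3(c), this proves (A2) and (A3).

At the first index $i$ with $z_i<1$, we have $\partial_i\Lambda\le P'(z_i)-\rho'(z_i)\le-1$. Applying (13) to stage $i$ proves (A1).

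**Scaling.** By (5), the function $f_0$ of Lemma 4 is $C_0$-smooth in the operator norm and $C_0\kappa$-smooth in the block norm, for an absolute $C_0$. Define
$$f(X)=32\epsilon\alpha\,f_0(X/\alpha),\qquad\alpha=\frac{32C_0\epsilon}{L_{\mathrm{op}}},\qquad p=\frac{260(32\epsilon)^2}{\Sigma^2}\le1,$$
and scale the oracle accordingly. This instance has the required smoothness constants and noise level. Its initial gap is at most $\Delta$ if $HM\le c_0N_*$, where $c_0=1/(4096C_0)$. The rescaling of $R$ is absorbed into $\omega$.

If $T\le m_*/(20p)$, Lemma 4 gives an expected gradient norm of at least $32\epsilon/30>\epsilon$. A successful protocol therefore has
$$T\ge c\,m_*\Sigma^2/\epsilon^2.\tag{14}$$

Take $M=\lfloor c_0N_*/H\rfloor$. Under the stated gather budget, (11) gives $M\ge2(N+1)$. Then $m_*\ge Mq/8\ge c\sqrt\kappa N_*$, which proves the geometric-mean bound.

For arbitrary $N$, use the construction with $\gamma=1$. It is $L_{\mathrm{op}}$-smooth in both norms and has $H\le C$. Thus $m_*\ge M\ge cN_*$, and (14) proves the remaining bound. ∎

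### B.8 Proof of Proposition 1

Let $\gamma=\kappa^{-1/2}$ and $\Gamma=(k+1)^3$, with $k$ chosen below. Put $\chi(v)=1-\phi(\|v\|_2/\Gamma-1)$ and
$$\widetilde F(u,v)=F(u)+\chi(v)\big(F(u+v)-F(u)\big).$$
On the support of $\chi$, the difference in parentheses is $O(\Gamma^2)$ and has gradient $O(\Gamma)$. The first two derivatives of $\chi$ are $O(\Gamma^{-1})$ and $O(\Gamma^{-2})$. Hence $\|\nabla\widetilde F\|_2\le C\Gamma$, and $\nabla\widetilde F$ is $C_1$-Lipschitz for an absolute $C_1$.

Let $\psi(v)=\|v\|_2^2/2$ for $\|v\|_2\le2\Gamma$, and $\psi(v)=2\Gamma\|v\|_2-2\Gamma^2$ otherwise. Almost everywhere, the Hessian of $\widetilde F-C_1\psi$ in a direction $(\dot u,\dot v)$ is at most $C_1\|\dot u\|_2^2$. Indeed, for $\|v\|_2<2\Gamma$ the term $C_1\|\dot v\|_2^2$ cancels. For $\|v\|_2>2\Gamma$, we have $\widetilde F=F(u)$, and $\psi$ is convex. Therefore
$$h(y,e)=\gamma^2\big[\widetilde F(y/\gamma,e/\gamma^2)-C_1\psi(e/\gamma^2)\big]$$
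is one-sided $C_1$-smooth in the Euclidean norm. Its gradient is Lipschitz and has norm at most $C\Gamma$. At $e=0$,
$$h=\gamma^2F(y/\gamma),\qquad\nabla_eh=\nabla F(y/\gamma),\qquad\nabla_yh=\gamma\nabla_eh.$$

Take $M=1$, $H=\gamma^2D_k/2$ and $\Phi=H\Lambda(-h/H)$. The map $x\mapsto H\Lambda(-x/H)$ has slope in $[0,2]$ and a $C/H$-Lipschitz derivative. Thus $\Phi$ is one-sided $C$-smooth whenever $H\ge\Gamma^2$. Its initial gap is at most $4H$.

At restricted points, $-h/H\le1/2$, so $1\le|\Lambda'|\le2$. Also $F(y/\gamma)\ge-D/4\ge-D+2k+3$. Lemma 3(b) and (c) show that $\Phi$ is admissible.

Scale as in B.7, with the corresponding absolute constant $c_0$. Choose the largest $k$ with $H\le c_0N_*$. Then $H\ge c_0N_*/4$ and $k\le C\log(2\kappa N_*)$. The assumption $N_*\ge C\log^6(2\kappa)$, with $C$ large enough, ensures $k\ge2$ and $H\ge\Gamma^2$.

Since $N=0$, we have $m_*=q/4\ge\kappa H/14\ge c\kappa N_*$. Inequality (14) completes the proof. ∎
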